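# Holomorphic Neural Networks without Overflow: Exact Rates at Every Depth and the Choice of Activation Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a holomorphic neural network of arbitrary width can approximate a singular potential on a polygon if it is not allowed to overflow. Specifically, the network has $L$ hidden layers, and the row sums of its weights and the values of its neurons on the domain are at most $e^n$. Consider a singularity of order $\alpha$ at a corner of exterior angle $\kappa\pi$. For the activations $\cos z$, $\sin z$ and $\cos\sqrt z$, the best uniform error lies between $(cn^{-\alpha\kappa})^L$ and $(Cn^{-\alpha\kappa})^L$. For $e^z$, the same bounds hold at re-entrant corners, whereas at all other corners two hidden layers give an error exponentially small in $n$. Thus the depths form a strict hierarchy that no increase of width can overcome. The lower bound also holds for the stress error in plane elasticity. Furthermore, the Mittag-Leffler activation $E_a$, $0<a\le1$, removes the obstruction if and only if $a\le\kappa$. The key step is to show that boundedness of the neurons on the domain forces their boundedness on a disc around the corner, whose radius shrinks only by a factor of order $n^\kappa$ per layer.

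**Keywords:** Holomorphic neural networks · Overflow · Depth hierarchy · Linear elasticity · Mittag-Leffler function

## 1 Introduction

Solutions of plane linear elasticity and of the Laplace equation can be represented by holomorphic potentials. Following an idea of Ghosh et al. [1], Calafà, Hovad, Engsig-Karup and Andriollo [2] approximate these potentials by complex-valued networks with entire activation functions, so that only the boundary conditions have to be learned. Such holomorphic neural networks (HNNs) are supported by universal approximation results [2, 3], which hold for every non-polynomial entire activation.

However, these activations are unbounded. The authors of [2] note that the output weights in their approximation theorem may grow, report overflows under standard initializations, and select $e^z$ over $\cos z$, $\sin z$ and $\cos\sqrt z$ on the basis of tests and heuristics. This suggests a question that does not seem to have been asked: *what remains of universal approximation when the width is free but overflow is forbidden, and how does the answer depend on the activation function?*

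Corners are the natural place to look. In practice they are treated by adding singular functions to the network [4, 5]. Fast approximation of corner and cusp singularities is known for rational functions [6], ReLU networks [7] and, on an interval, composite polynomials [8]. For a single polynomial of degree $m$, the scale that can be resolved at a corner of exterior angle $\kappa\pi$ is $m^{-\kappa}$, by the classical work of Szegő [9] and Dzyadyk [10]. None of these results gives a lower bound for deep HNNs.

In a separate line of work, large coefficients are known to limit the accuracy of linear Trefftz methods [11]. For networks, the closest result we know is due to Attali [12], who derives limitations of coefficient-constrained shallow networks on an interval by continuing them to Bernstein ellipses. There, the continuation is controlled by the size of the inner weights. In our setting the weights may be as large as $e^n$, and direct estimates of this kind give only a lower bound $e^{-CLn}$. We show that the true error is often algebraic in $n$, find its exponent at each depth, and determine the angles at which this happens.

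The article is organized as follows. Section 2 describes the domains and potentials. Section 3.1 states the approximation theorem, Section 3.2 proves the lower bounds, and Section 3.3 constructs networks that attain them. Section 4 applies the theorem to standard geometries.

## 2 Problem setting: complex potentials on polygonal domains

Let $\Omega\subset\mathbb C$ be the interior of a simple closed polygon, $K:=\overline\Omega$, and let $\|\cdot\|$ be the supremum norm on $K$. The vertex $v_j$ has exterior angle $\kappa_j\pi$, where $0<\kappa_j<2$. It is re-entrant if $\kappa_j<1$. The value $\kappa_j=1$ is allowed, so that a vertex may mark a change of boundary condition. We write $D_r:=\{|z|<r\}$.

At a given vertex we drop the index $j$ and use affine *local coordinates* in which the vertex is $0$ and

$$K\cap D_1=V\cap D_1,\qquad V:=\{z:|\arg z|\ge\kappa\pi/2\}\cup\{0\}.$$

Let $S$ be the interior of $V$, $d(z):=\operatorname{dist}(z,\partial V)$ and $\omega:=\sin(\kappa\pi/2)$. The set $V\setminus\{0\}$ is invariant under positive dilations and under $z\mapsto1/z$. Since either $V$ or its complement is a convex cone, one checks that

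$$V-1+D_\omega\subset S. \tag{1}$$

In particular, $|z-1|\ge\omega$ on $V$, and $\operatorname{dist}(t,K)\ge\omega t$ for $0<t\le1/2$.

A holomorphic function $f$ on $\Omega$ has a *singularity of order* $\alpha>0$ at the vertex if

$$f(z)=P(z)+\sum_k c_kz^{\lambda_k}+o(|z|^\alpha),\qquad z\to0,\ z\in S. \tag{2}$$

Here $P$ is a polynomial, the sum is finite and non-empty, $c_k\ne0$, and the $\lambda_k$ are distinct non-integers with real part $\alpha$. The branch cut is the positive axis. This is the form of the power-type corner singularities of elasticity [13].

We call $f\in C(K)$ *admissible* if:

1. it is holomorphic in $\Omega$ and continues analytically across $\partial\Omega$, except at a non-empty set of *singular vertices*;
2. at each singular vertex $v_j$ it has a singularity of some order $\alpha_j$, and it continues to a slit disc $D_r\setminus[0,r)$, continuously up to both sides of the slit, with $f-P=O(|z|^{\alpha_j})$ there.

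As in [6], Cauchy's formula on the slit discs gives, for every small $t_0>0$,

$$f=f_0+\sum_jf_j,\qquad f_j(z)=\int_0^{t_0}\frac{h_j(t)}{t-z}\,dt,\qquad |h_j(t)|\le Ct^{\alpha_j}. \tag{3}$$

Here $f_0$ is holomorphic near $K$, each $f_j$ is written in its own local coordinates, and $2\pi i\,h_j$ is the jump of $f$ across the slit.

In elasticity, the stress $\boldsymbol\sigma$ is obtained from the Kolosov–Muskhelishvili potentials $\varphi,\psi$ (see [2]). We only need the identity

$$\sigma_{xx}+\sigma_{yy}=4\operatorname{Re}\varphi'. \tag{4}$$

## 3 Holomorphic neural networks with finite range

An HNN with $L$ hidden layers and activation $\phi$ is a function $F$ of the form

$$\boldsymbol x_0=z,\qquad \boldsymbol x_l=\phi(W_l\boldsymbol x_{l-1}+\boldsymbol b_l)\quad(1\le l\le L),\qquad F=W_{L+1}\boldsymbol x_L+b_{L+1},$$

with complex parameters and arbitrary finite widths. We say that $F$ has *range* $n$, and write $F\in\mathcal N_{L,n}$, if:

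- for every neuron, including the output, the moduli of the incoming weights and of the bias sum to at most $e^n$;
- every hidden neuron has modulus at most $e^n$ on $K$.

Single and double precision overflow at $n\approx89$ and $n\approx710$, respectively. Passing to or from local coordinates changes $n$ by an additive constant, which affects none of the statements below.

Besides $\cos z$, $\sin z$ and $\cos\sqrt z$, we consider the Mittag-Leffler functions

$$E_a(z):=\sum_{k\ge0}\frac{z^k}{\Gamma(1+ak)},\qquad 0<a\le1,$$

which include $E_1(z)=e^z$. We assign the index $a$ to $E_a$, and the index $a=2$ to the three trigonometric activations; note that $\cos\sqrt z=E_2(-z)$. A vertex is called **blocked** if $\kappa<a$.

Let $\Sigma:=\{|\arg w|\le a\pi/2\}\cup\{0\}$ for $a\le1$. Put $\Theta(w):=\operatorname{Re}w^{1/a}$ on $\Sigma$ and $\Theta:=0$ elsewhere. The classical asymptotics [14, Ch. 3] give $E_a(w)=a^{-1}\exp(w^{1/a})+O(1)$ on $\Sigma$ and $E_a(w)=O(1)$ off $\Sigma$. Hence

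$$|E_a(w)|=a^{-1}e^{\Theta(w)}+O(1),\qquad w\in\mathbb C. \tag{5}$$

For the other activations we use $\sinh|\operatorname{Im}s|\le|\cos s|,|\sin s|\le e^{|\operatorname{Im}s|}$. In all cases, for $N\ge n\ge1$,

$$|\phi(w)|\le e^n,\quad |w|,|w'|\le e^N,\quad |w-w'|\le e^{-N/a}\quad\Longrightarrow\quad|\phi(w')|\le Ce^n. \tag{6}$$

Indeed, $\Theta$ has Lipschitz constant $a^{-1}e^{N(1/a-1)}$ on $\{|w|\le e^N\}$, while $|\operatorname{Im}w|$ and $|\operatorname{Im}\sqrt w|$ change by at most $1$ when $w$ does.

Throughout, $c,C,n_0$ are positive constants that may change from line to line. They depend only on $K$, $f$ and $\phi$, and **never on $L$, $n$ or the widths**.

### 3.1 Approximation theorem

**Theorem 1.** *Let $f$ be admissible, let $\phi$ be one of the above activations, and put*

$$\mathcal E_{L,n}:=\inf_{F\in\mathcal N_{L,n}}\|f-F\|.$$

*Let $\nu$ be the minimum of $\alpha_j\kappa_j$ over the blocked singular vertices, and $\nu_0$ the minimum over all singular vertices. The following hold for all integers $n\ge n_0$.*

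*(i) If some singular vertex is blocked, then*

$$\mathcal E_{L,n}\ge(cn^{-\nu})^L\quad(L\ge1),\qquad \mathcal E_{L,n}\le(Cn^{-\nu})^L+Ce^{-cn}\quad(L\ge2).$$

*(ii) If no singular vertex is blocked, then $e^{-CLn}\le\mathcal E_{L,n}\le Ce^{-cn}$ for $L\ge2$.*

*(iii) In all cases, $\mathcal E_{L,n}\le(Cn^{-\nu_0})^L$ for $L\ge1$.*

Thus, for each fixed $L\ge2$, either $\mathcal E_{L,n}\asymp n^{-\nu L}$ or $\log(1/\mathcal E_{L,n})\asymp n$. If $\nu=\nu_0$, which is automatic for the trigonometric activations and for a single blocked singular vertex, then

$$(cn^{-\nu})^L\le\mathcal E_{L,n}\le(Cn^{-\nu})^L\qquad\text{for all }L\ge1,\ n\ge n_0. \tag{7}$$

### 3.2 Lower bounds

The idea is easiest to see for $e^z$. If $e^g$ does not overflow, then $g$ maps the domain into a half-plane. On a sector wider than a half-plane, this forces $g$ to grow sublinearly. On scales where $g$ is also controlled across the corner, it must therefore be nearly constant.

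#### 3.2.1 Two estimates on a sector

For $z\in S$ let $\Xi(z):=(1+|z|)^2/d(z)$. Since $d(z)\le|z|$, we have $\Xi(z)\ge\max\{1+|z|,1/d(z)\}$. The first lemma is a form of the two-constants theorem.

**Lemma 1.** *Let $p\ge0$ and $R\ge8$, and let $u$ be holomorphic in $D_R$ with $|u|\le\Xi^p$ on $S\cap D_R$. If $|u|\le\exp(R^{1/\kappa})$ on $D_R$, or if $u$ is affine, then $|u|\le C(\kappa,p)$ on $D_1$.*

*Proof.* An affine $u$ is controlled by its values at $-1$ and $-2$. In the other case, (1) gives

$$|u(w-1)|\le C(1+|w|)^{2p},\qquad w\in V,\ |w|\le R/2.$$

Consider the subharmonic function $U(w):=\log|u(w-1)|-2p\log|w+1|$ on the circular sector $D_{R/2}\setminus V$. On its closure, $|w+1|\ge c(1+|w|)$. Hence $U\le C$ on the straight sides and $U\le C+R^{1/\kappa}$ on the arc.

The map $w\mapsto(2w/R)^{1/\kappa}$ sends this sector onto a half-disc, so the harmonic measure of the arc at $w$ is at most $\frac4\pi(2|w|/R)^{1/\kappa}$. Thus $U\le C$ for $|w|<2$. Together with the bound on $V$, this proves the claim. ∎

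**Lemma 2.** *Let $\chi:=1/(2-\kappa)$ and $R\ge8$, and let $h$ be holomorphic with positive real part on $S\cap D_{2R}$. For $0<r\le1$ and $z\in S\cap D_R$,*

$$|h(z)-h(-r)|\le C(\kappa)\,r^{-\chi}\,\Xi(z)^{1+\chi}\operatorname{Re}h(-r).$$

*Proof.* With $\xi:=(-z)^\chi$, the function $J:=1/\xi-\xi/(2R)^{2\chi}$ maps $S\cap D_{2R}$ conformally onto the right half-plane. For $|z|\le R$ we have $|J|\le2/|\xi|$ and $\operatorname{Re}J\ge c\operatorname{Re}\xi/|\xi|^2$. Denote by $\xi_0=r^\chi$ and $J_0$ the values at $-r$, and by $\log H$ the hyperbolic distance from $J$ to $J_0$.

The Schwarz–Pick lemma gives $|h(z)-h(-r)|\le(H-1)\operatorname{Re}h(-r)$, and

$$H=\frac{(|J+\overline{J_0}|+|J-J_0|)^2}{4\operatorname{Re}J\operatorname{Re}J_0}\le C\frac{(|\xi|+\xi_0)^2}{\xi_0\operatorname{Re}\xi}.$$

The result follows from $\operatorname{Re}\xi\ge c|z|^{\chi-1}d(z)\ge c\,d(z)^{1+\chi}/|z|$. ∎

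#### 3.2.2 Continuation across a blocked vertex

The next lemma is the only place where the condition $\kappa<a$ enters. It is essential for the induction over layers that $B$ does not depend on $N$.

**Lemma 3.** *Let $\kappa<a$ and $C_1:=2+1/a$. There are $B\ge1$ and $r_0\in(0,1/2]$, depending only on $\kappa$ and $\phi$, with the following property. Let $N\ge n\ge1$ and $R\ge8$, and let $g$ be holomorphic in $D_{2R}$ with*

$$|g|\le e^N\ \text{ on }D_{2R},\qquad|\phi\circ g|\le e^n\ \text{ on }S\cap D_{2R}.$$

*If $R^{1/\kappa}\ge C_1N$, or if $g$ is affine, then $|\phi\circ g|\le e^{Bn}$ on $D_{r_0}$.*

*Proof.* Let $\eta:=e^{-N/a}$. For $A\ge\eta$ and $0<r\le1$, the function $(g-g(-r))/A$ is bounded by $e^{C_1N}$. Lemma 1 therefore gives

$$|g-g(-r)|\le A\,\Xi^p\ \text{ on }S\cap D_R\quad\Longrightarrow\quad|g-g(-r)|\le C(\kappa,p)A\ \text{ on }D_1. \tag{8}$$

*Case $\phi=E_a$.* By (5), we can fix $C_0>0$ such that $|E_a|>e^n$ on the closed set $T:=\{\Theta\ge n+C_0\}$, while $|E_a|\le Ce^n$ off $T$. The derivative of $\Theta$ at $w\in\Sigma$ in a direction $w'\in\Sigma$ is $a^{-1}\operatorname{Re}(w^{1/a-1}w')\ge0$. Hence $T+\Sigma\subset T$.

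Fix $r\le1/2$, let $w_0$ be a point of $T$ nearest to $g(-r)$, and put $\Delta:=|w_0-g(-r)|>0$. On $S\cap D_{2R}$ the function $g$ omits $w_0+\Sigma$, so $h:=(w_0-g)^{1/(2-a)}$ has positive real part. Lemma 2 gives $|h|\le Cr^{-\chi}\Xi^{1+\chi}|h(-r)|$ on $S\cap D_R$. Raising this to the power $2-a$, we obtain

$$|g-g(-r)|\le Cr^{-\gamma}\Delta\,\Xi^{2+2\chi},\qquad\gamma:=\frac{2-a}{2-\kappa}<1.$$

By (8), $|g-g(-r)|\le Cr^{-\gamma}\max\{\Delta,\eta\}$ on $D_1$. Cauchy's estimate for $g'$ then yields

$$|g-g(-r)|\le Cr^{1-\gamma}\max\{\Delta,\eta\}\quad\text{on }D_r,$$

with $C$ independent of $r$. Choose $r=r_0$ with $Cr_0^{1-\gamma}\le1/2$. If $\Delta\ge\eta$, then $g(D_{r_0})$ does not meet $T$. Otherwise (6) applies with $w=g(-r_0)$. In both cases $|\phi\circ g|\le Ce^n$ on $D_{r_0}$.

*Case $\phi=\cos$ or $\sin$.* On $S\cap D_{2R}$ we have $|\operatorname{Im}g|\le2n$. Lemma 2 with $h=3n+ig$ and $r=1$ gives $|g-g(-1)|\le Cn\,\Xi^{1+\chi}$. By (8), $|\operatorname{Im}g|\le Cn$ on $D_1$.

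*Case $\phi=\cos\sqrt z$.* Now $|\operatorname{Im}\sqrt g|\le2n$ on $S\cap D_{2R}$. The identity $2(\operatorname{Im}\sqrt w)^2=|w|-\operatorname{Re}w$ shows that $\operatorname{Re}g\ge-4n^2$ there, and that $|\operatorname{Im}\sqrt w|$ does not increase when $w$ moves to the right. Thus $G:=\sqrt{g+5n^2}$ is holomorphic on $S\cap D_{2R}$, with $|G|\ge n$ and $|\operatorname{Im}G|\le2n$.

Put $G_0:=G(-1)$. As before, $|G-G_0|\le Cn\,\Xi^{1+\chi}$, whence $|g-g(-1)|\le Cn|G_0|\,\Xi^{2+2\chi}$. By (8), $|g-G_0^2|\le Cn|G_0|$ on $D_1$. For $z\in D_1$, one of the square roots $s$ of $g(z)$ satisfies $|s+G_0|\ge|G_0|$. For this root $|s-G_0|\le Cn$, and so $|\operatorname{Im}s|\le Cn$. ∎

**Theorem 2.** *In local coordinates, every $F\in\mathcal N_{L,n}$ satisfies $|F|\le e^{Cn}$ on the full disc $D_\rho$, where*

$$\rho=c^Ln^{-\kappa(L-1)}\ \text{ at a blocked vertex},\qquad\rho=e^{-CLn}\ \text{ at any vertex}.$$

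*Proof.* We show inductively that the components of $\boldsymbol x_l$ are bounded by $e^{Bn}$ on a disc $D_{\rho_l}$, starting from $\rho_0=1$. If this holds for $l$, every pre-activation $y$ of the next layer is bounded on $D_{\rho_l}$ by $e^N$, where $N:=(B+1)n$.

At a blocked vertex, apply Lemma 3 to $g(z):=y(\rho_lz/(2R))$. For $l=0$ this function is affine and we take $R=8$. For $l\ge1$ we take $R=\max\{8,(C_1N)^\kappa\}$. This gives the claim with $\rho_{l+1}=r_0\rho_l/(2R)$.

At an arbitrary vertex, take $\rho_{l+1}=e^{-C_1N}\rho_l$. The Schwarz lemma gives $|y-y(0)|\le e^{-N/a}$ on $D_{\rho_{l+1}}$, and (6) gives the claim for a suitable fixed $B$.

In both cases $|F|\le e^N$ on $D_{\rho_L}$. ∎

#### 3.2.3 Errors in the potentials and in the stresses

**Proposition 1.** *Let $f$ satisfy (2), let $m\in\{0,2\}$, and let $\rho$ be as in Theorem 2. For $n\ge n_0$, $L\ge1$ and $F\in\mathcal N_{L,n}$,*

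$$\varepsilon:=\sup_{z\in S\cap D_{1/2}}d(z)^m\,|F^{(m)}(z)-f^{(m)}(z)|\ \ge\ c\,\rho^\alpha(Ln)^{-\alpha\kappa}.$$

*Proof.* Decreasing $\rho$ by a constant factor, we may assume $|f-P|\le C|z|^\alpha$ on $S\cap D_\rho$. Set

$$R:=(C_2Ln)^\kappa,\qquad\delta:=\frac{\rho}{2R},\qquad u(z):=\delta^{m-\alpha}(F-P)^{(m)}(\delta z).$$

Since $\log(1/\rho)\le CLn$, Theorem 2 and Cauchy's estimate give $\log|u|\le CLn+\alpha\log R$ on $D_R$. We fix $C_2$ so large that this is at most $R^{1/\kappa}$ and that $R\ge8$.

On $S\cap D_R$, the definition of $\varepsilon$ and Cauchy's estimate for $f-P$ give

$$|u(z)|\le(\varepsilon\delta^{-\alpha}+C|z|^\alpha)\,d(z)^{-m}.$$

If $\varepsilon\le\delta^\alpha$, the right-hand side is at most $C\,\Xi^{\alpha+m}$, and Lemma 1 yields $|u|\le C$ on $D_1$.

Suppose the proposition is false. Then there is a sequence of networks, of possibly varying depth, with $n\to\infty$ and $\varepsilon\delta^{-\alpha}\to0$. In particular $\delta\to0$. Along a subsequence, the unimodular numbers $\delta^{\lambda_k-\alpha}$ converge to limits $e_k$ and, by Montel's theorem, $u$ converges to a holomorphic function on $D_1$.

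By (2), this limit equals $\big(\sum_kc_ke_kz^{\lambda_k}\big)^{(m)}$ on $S\cap D_1$. Continuation around $0$ multiplies the non-zero, linearly independent terms of this sum by $e^{2\pi i\lambda_k}\ne1$. So the sum is not single-valued, a contradiction. ∎

Taking $m=0$ and absorbing $L^{-\alpha\kappa}$ into $c^L$ proves **the lower bounds in Theorem 1**. The case $m=2$ has the following mechanical consequence.

**Corollary 1.** *Suppose that the exact potential $\varphi$ of a plane elasticity problem has a singularity of order $\alpha$ at a blocked vertex. For $n\ge n_0$, $L\ge1$, every $\varphi_{NN}\in\mathcal N_{L,n}$ and every holomorphic $\psi_{NN}$, the resulting stress satisfies*

$$\|\boldsymbol\sigma_{NN}-\boldsymbol\sigma\|_{L^2(\Omega)}\ge(cn^{-\alpha\kappa})^L.$$

*Proof.* By (4), the stress error controls the $L^2$ norm of the harmonic function $\operatorname{Re}(\varphi_{NN}'-\varphi')$. Its gradient has modulus $|\varphi_{NN}''-\varphi''|$. The interior gradient estimate gives $d^2|\varphi_{NN}''-\varphi''|\le C\|\boldsymbol\sigma_{NN}-\boldsymbol\sigma\|_{L^2(\Omega)}$ on $S\cap D_{1/2}$, and Proposition 1 applies. ∎

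**Remark 1.** Proposition 1 uses the network only through the bound in Theorem 2. A primitive of the network satisfies the same bound. Hence Corollary 1 also covers the stress-only configuration of [2], where the output is $\varphi_{NN}'$.

### 3.3 Network construction

By (3), it suffices to approximate Cauchy kernels. For $\zeta\notin K$ we put

$$k_\zeta(z):=\frac{\operatorname{dist}(\zeta,K)}{\zeta-z},\qquad\|k_\zeta\|=1.$$

Placing networks side by side shows that $\mathcal N_{L,n}$ is absolutely convex. Consequently, for a bounded continuous family $u_s\in C(K)$ and a complex measure $\mu$ of total variation at most $C$,

$$\operatorname{dist}\Big(\int u_s\,d\mu(s),\ \mathcal N_{L,n+C}\Big)\le\int\operatorname{dist}(u_s,\mathcal N_{L,n})\,d|\mu|(s). \tag{9}$$

#### 3.3.1 Polynomial layers

We say that a polynomial has *size* $n$ if its degree is at most $n$ and the moduli of its coefficients sum to at most $e^n$. By Cauchy's estimates, a polynomial of degree $O(n)$ that is bounded by a constant on a fixed disc has size $O(n)$.

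**Lemma 4.** *Fix $M\ge1$. Let $\Pi(x,y)$ be a polynomial of size $n$ and let $m>n$ be an integer. On the bidisc $|x|,|y|\le M$, the polynomial $\Pi$ is approximated within $e^{Cn}2^{-m}$ by a network with one hidden layer of $m^2$ neurons, whose row sums and neuron values are at most $e^{Cn}$.*

*Proof.* According to the activation, let $G(w)=\sum_k\gamma_kw^k$ be $E_a(n^aw)$, $\cos\sqrt{-n^2w}$, or $\phi(\pi/4+nw)$. Then $|G|\le e^{Cn}$ on $D_4$. Moreover $|\gamma_k|\ge e^{-Cn}$ for $k\le n$, since $\Gamma(1+s)\le(1+s)^s$ for $s\ge0$.

Let $\xi,\xi'$ run over the $m$-th roots of unity, a device also used in [2]. For $i+j\le n$,

$$\frac1{m^2}\sum_{\xi,\xi'}\xi^{-i}\xi'^{-j}\,G\Big(\frac{\xi x+\xi'y}{2M}\Big)=\gamma_{i+j}\binom{i+j}{i}\frac{x^iy^j}{(2M)^{i+j}}+O\Big(\sum_{k\ge m}|\gamma_k|\Big).$$

The last sum is at most $e^{Cn}2^{-m}$. It remains to solve for the monomials and combine them. ∎

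**Lemma 5.** *Let $\zeta\notin K$ lie in a fixed bounded set, and let $P_1,\dots,P_L$ be polynomials of size $n$ in one variable. Suppose that the compositions $g_l:=P_l\circ\dots\circ P_1$ satisfy $|g_l|\le1$ on $K\cup\{\zeta\}$, and that $g_L(\zeta)=1$. Then*

$$\operatorname{dist}(k_\zeta,\mathcal N_{L,Cn})\le\|g_L\|.$$

*Proof.* Let $g_0(z):=z$ and $u_l:=k_\zeta\cdot(g_l(\zeta)-g_l)$. Then $u_0$ is constant, $\|u_l\|\le2$ for $l\ge1$, and

$$g_l=P_l(g_{l-1}),\qquad u_l=u_{l-1}\,\frac{P_l(g_{l-1}(\zeta))-P_l(g_{l-1})}{g_{l-1}(\zeta)-g_{l-1}}.$$

Both right-hand sides are polynomials of size $Cn$ in $(g_{l-1},u_{l-1})$. Choose $M$, independently of $L$, so that it exceeds all $\|g_l\|$ and $\|u_l\|$ by at least $1$.

Replace each step by the networks of Lemma 4 and merge consecutive affine maps. The row sums remain at most $e^{Cn}$. As $m\to\infty$, the computed pairs converge uniformly on $K$ to $(g_l,u_l)$, so they eventually lie in the bidisc. Hence $u_L=k_\zeta(1-g_L)$ belongs to the closure of $\mathcal N_{L,Cn}$. ∎

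#### 3.3.2 Magnification of a corner

Let $K^*:=V\cap\overline{D_1}$. For either of the sets $K$ and $K^*$, let $\Phi$ be the conformal map of its exterior onto $\{|w|>1\}$ with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. The Faber polynomial $T_n$ is the polynomial part of $\Phi^n$.

On a closed Jordan domain whose boundary has bounded rotation, the Faber polynomials are bounded uniformly in $n$ [15, Ch. I, §6]. This applies to both sets, and the maximum principle then gives $|T_n-\Phi^n|\le C$ in the exterior.

For $K^*$, reflection in the variable $z^{1/\kappa}$ and Hopf's lemma give $\log|\Phi(z)|\le C|z|^{1/\kappa}$ near $0$, and $\log|\Phi(t)|\ge ct^{1/\kappa}$ for $0<t\le1/2$. Thus the Faber polynomials of $K^*$, which have real coefficients by symmetry, satisfy

$$|T_n|\le C\ \text{ on }K^*\cup\overline{D_{n^{-\kappa}}},\qquad|T_n(t)|\ge\exp(cnt^{1/\kappa})-C\quad(0<t\le1/2). \tag{10}$$

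The next polynomial maps the sector into itself while magnifying its tip by a factor of order $n^\kappa$. It is built from a polynomial approximation of the Cauchy kernel, in the spirit of Dzyadyk [10].

**Lemma 6.** *There is $c_0\in(0,1/2)$ such that, for $n\ge n_0$ and $0<t\le1/2$, some real polynomial $p$ of degree at most $n$ satisfies*

$$p(K^*)\subset K^*,\qquad\min\{\Lambda t,c_0\}\le p(t)\le1/2,\qquad\text{where }\Lambda:=c_0n^\kappa.$$

*Proof.* Let $\delta:=An^{-\kappa}$ and $Q:=(T_n-T_n(0))/(T_n(\delta)-T_n(0))$. On $K^*\cup\overline{D_{n^{-\kappa}}}$, the Schwarz lemma and (10) bound the numerator by $CA\min\{1,|z|/\delta\}$. The denominator has modulus at least $\exp(cA^{1/\kappa})-C$. Hence we can fix $A\ge8$ such that, for $n\ge n_0$,

$$|Q(z)|\le\frac\omega8\min\{1,|z|/\delta\}\quad\text{on }K^*\cup\overline{D_{n^{-\kappa}}}.$$

Since $Q(\delta)=1$, the function

$$p(z):=\frac\omega2\,\frac{z\,(1-Q(z))}{\delta-z}$$

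is a real polynomial of degree at most $n$, with $p(0)=0$. For $z\in K^*\setminus\{0\}$,

$$\frac{\omega}{2p(z)}=\frac\delta z-1+\eta,\qquad|\eta|=\Big|\frac\delta z-1\Big|\,\frac{|Q(z)|}{|1-Q(z)|}\le\frac\omega2.$$

By (1), this number lies in $S$ and has modulus at least $\omega/2$. Therefore $p(z)\in K^*$.

For $t\le n^{-\kappa}$ we have $\omega t/(4\delta)\le p(t)\le t/\delta$, which is the claim with $c_0:=\omega/(4A)$. For larger $t$, use $p(n^{-\kappa}z/t)$ instead. ∎

**Lemma 7.** *For small $t_0$ there is a polynomial $q(z)=z+O(z^2)$, injective on a neighborhood of $K\cup[0,t_0]$, with $q(K)\subset K^*$. There are also polynomials $q_t$, $0<t\le t_0$, of uniformly bounded degree, with $q_t(K)\subset K^*$ and $t\le q_t(t)\le1/2$.*

*Proof.* Let $b:=4/\omega$, $t_0\le1/(2b)$ and $Y(z):=z/(1-bz)$. Apply Runge's theorem to $(Y(z)-z)/z^2$. This gives a polynomial $q=Y+z^2e$, where $e$ is holomorphic and as small as we wish on a fixed neighborhood of $K\cup[0,t_0]$. The divided differences of $Y$ do not vanish, so $q$ is injective on a smaller neighborhood once $e$ is small.

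Put $q_t(z):=q(z)-z^2e(t)$. Then $q_t(t)=Y(t)\in[t,2t]$.

Since $|Y(z)|\ge c|z|$ on $K$, for small $e$ both $1/q$ and $1/q_t$ differ from $1/z-b$ by less than $1$ on $K\setminus\{0\}$. On this set, either $1/z\in V$ or $|1/z|\le1$. So both reciprocals lie in $V-b+D_2$. As $V-b+D_4\subset S$ by (1), they lie in $S$ and have modulus at least $2$. ∎

**Proposition 2.** *For $n\ge n_0$, $L\ge1$ and every singular vertex $v_j$,*

$$\operatorname{dist}(f_j,\mathcal N_{L,Cn})\le(Cn^{-\alpha_j\kappa_j})^L,\qquad\operatorname{dist}(f_0,\mathcal N_{L,Cn})\le C\exp(-cn^L).$$

*Proof.* We may assume $\Lambda\ge1$. Fix $0<t\le t_0$ and put $s:=\Lambda^Lt$. We claim that

$$\operatorname{dist}(k_t,\mathcal N_{L,Cn})\le C\exp(-cs^{1/4}). \tag{11}$$

For $s$ below a large constant, the zero network suffices. Otherwise, let $t^{(0)}:=q_t(t)$ and $t^{(l)}:=p_l(t^{(l-1)})$, where $p_l$ is given by Lemma 6 at the point $t^{(l-1)}$. Then $t^{(l)}\ge\min\{\Lambda^lt,c_0\}$.

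Let $i$ be the least index in $\{0,\dots,L-1\}$ with $\Lambda^it\ge c_0$, and let $i:=L-1$ if there is none. Consider the list of $L$ polynomials

$$p_1,\ \dots,\ p_i,\quad T_n/T_n(t^{(i)}),\quad\underbrace{z^n,\ \dots,\ z^n}_{L-1-i},$$

and precompose its first member with $q_t$. The resulting compositions satisfy $g_L(t)=1$. There are two cases.

- If $\Lambda^it<c_0$, then $i=L-1$ and $n^\kappa t^{(i)}\ge s$. By (10), $\|g_L\|\le\exp(-cs^{1/\kappa})$.
- If $\Lambda^it\ge c_0$, then (10) gives $\|g_{i+1}\|\le e^{-cn}$, so $\|g_L\|\le\exp(-cn^{L-i})$. Moreover $\Lambda^{i-1}t\le1$, so $s\le\Lambda^{L-i+1}\le n^{4(L-i)}$.

In both cases the polynomials have size $Cn$, and all compositions are bounded by $1$ on $K\cup\{t\}$. Lemma 5 therefore proves (11). By (3) and (9),

$$\operatorname{dist}(f_j,\mathcal N_{L,Cn})\le C\int_0^\infty t^{\alpha_j-1}\exp\big(-c(\Lambda^Lt)^{1/4}\big)\,dt\le C\Lambda^{-\alpha_jL}.$$

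Finally, write $f_0$ as a Cauchy integral over a fixed level curve of the exterior map of $K$. For $\zeta$ on this curve, the Faber polynomials of $K$ satisfy $\|T_n/T_n(\zeta)\|\le e^{-cn}$. Apply Lemma 5 to this polynomial followed by $L-1$ copies of $z^n$, and use (9). ∎

#### 3.3.3 Vertices that are not blocked

If $a\le\kappa$, then $\phi=E_a$, and $E_a$ is bounded on $V$ by (5). A single neuron can then magnify the corner by $e^n$ without overflowing.

**Proposition 3.** *If $v_j$ is not blocked and $L\ge2$, then $\operatorname{dist}(f_j,\mathcal N_{L,Cn})\le Ce^{-cn}$ for $n\ge n_0$.*

*Proof.* We use the classical Laplace transform

$$\int_0^\infty e^{-sx}E_a(x^aw)\,dx=\frac{s^{a-1}}{s^a-w},\qquad\operatorname{Re}s>0,\ w\in V. \tag{12}$$

It follows by termwise integration for large real $s$, and then by analytic continuation in $s$.

Take $q$ from Lemma 7, and decrease $t_0$ so that $s(t):=q(t)^{1/a}$ satisfies $\operatorname{Re}s(t)\asymp|s(t)|\asymp t^{1/a}$. Since $q$ is injective,

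$$\tilde f(z):=\int_0^{t_0}h_j(t)\Big[\frac1{t-z}-\frac{q'(t)}{q(t)-q(z)}\Big]dt$$

is holomorphic near $K$. It is approximated in the same way as $f_0$. By (12), on $K$ we have

$$f_j-\tilde f=\int_0^\infty E_a(x^aq)\,\varrho(x)\,dx,\qquad\varrho(x):=\int_0^{t_0}h_j(t)q'(t)s(t)^{1-a}e^{-xs(t)}\,dt.$$

The interchange of integrals is justified by the case $X=0$ of the estimate

$$\int_X^\infty\!\!\int_0^{t_0}\big|h_jq's^{1-a}e^{-xs}\big|\,dt\,dx\le C\int_0^{t_0}t^{\alpha_j-1}e^{-cXt^{1/a}}dt\le C(1+X)^{-a\alpha_j}.$$

The same estimate shows that truncating the integral at $x^a=e^n$ costs at most $Ce^{-\alpha_jn}$.

For $x^a\le e^n$, the function $E_a(x^aq)$ lies in the closure of $\mathcal N_{L,Cn}$. Indeed, by Lemma 4, we can use $L-2$ layers to approximate the identity and one layer to approximate $q$, with bounded range and arbitrary accuracy. The last hidden neuron then has row sum at most $Ce^n$, and its values are bounded by a constant because $x^aq(K)\subset V$. We conclude by (9). ∎

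**Completion of the proof of Theorem 1.** For (iii), apply Proposition 2 to every term of (3). For the upper bounds in (i) and (ii), use Proposition 3 instead at the vertices that are not blocked. Add the networks and replace $n$ by $\lfloor n/C\rfloor$. ∎

**Remark 2.** For fixed $L$, the rate in (iii) is attained with width polynomial in $n$. The polynomial maps in Lemma 5 have Lipschitz constants $e^{Cn}$, so $m=O(Ln)$ gives an error $e^{-n}$. The part $t<\Lambda^{-L}$ of the integral for $f_j$ can be dropped. On the remaining part, $t\mapsto k_t$ has Lipschitz constant $C\Lambda^L$, so $n^{O(L)}$ quadrature nodes suffice. The integral for $f_0$ is discretized in the same way.

**Remark 3.** If the interior of the infinite sector $\Sigma$ does not meet $K$ in local coordinates, one can take $q(z)=z$ in Proposition 3. One hidden layer is then enough.

## 4 Benchmark examples

The following examples are consequences of the theorems and involve no numerical experiments. Table 1 summarizes the case of one singular vertex.

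| Activation | Angles with $\mathcal E_{L,n}\asymp n^{-\alpha\kappa L}$ | Angles with $\log(1/\mathcal E_{L,n})\asymp n$ |
|---|---|---|
| $\cos z$, $\sin z$, $\cos\sqrt z$ | all | none |
| $e^z$ | $\kappa<1$ | $\kappa\ge1$ |
| $E_a$, $0<a<1$ | $\kappa<a$ | $\kappa\ge a$ |

*Table 1: Best error at fixed depth $L\ge2$ and unrestricted width.*

### 4.1 Square plate

The clamped square in [2] has singularities of order $\alpha\approx0.7$ at two corners with $\kappa=3/2$. Consider an admissible model potential with just these singularities. The three trigonometric activations give an error of exact order $n^{-3\alpha L/2}$, whereas by Remark 3 one exponential layer gives $O(e^{-cn})$. This provides a rigorous reason to prefer $e^z$. Although $\cos\sqrt z$ grows more slowly, it is bounded on no open sector.

### 4.2 L-shaped domain

Here the re-entrant corner has $\kappa=1/2$. For the Laplace singularity $f(z)=z^{2/3}$ and each of the four activations considered in [2], (7) reads

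$$(cn^{-1/3})^L\le\mathcal E_{L,n}\le(Cn^{-1/3})^L.$$

For fixed $L$, a network with $L+1$ layers, range $n$ and polynomial width thus reaches an accuracy for which $L$ layers, of any width, need a range of order at least $n^{1+1/L}$. For large $n$, the least depth that achieves an error $\varepsilon\le1/n$ is of exact order $\log(1/\varepsilon)/\log n$. In contrast, a single layer with the activation $E_{1/2}(z)=e^{z^2}\operatorname{erfc}(-z)$ gives $O(e^{-cn})$.

For an elastic body with traction-free faces at this corner, the leading exponent is $\alpha\approx0.5445$ [13]. When this mode is present, Corollary 1 bounds the $L^2$ stress error of the four activations from below by $(cn^{-0.273})^L$, whatever the loss function and the optimizer.

### 4.3 Sharp notches and weight initialization

The initialization in [2] requires $\mathbb E|\phi(y)|^2<\infty$, where $y$ is a circular complex Gaussian variable of variance $\beta$. By (5), this holds for $E_a$ exactly when $a>1/2$, or when $a=1/2$ and $\beta<1/2$. A vertex is not blocked exactly when $a\le\kappa$. Therefore, within this family, the right-angled notch is the sharpest one at which exponential convergence at fixed depth is compatible with a Gaussian initialization of finite variance.

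## 5 Conclusions and outlook

Once overflow is excluded, entire activation functions are no longer equivalent. For those studied here, the deciding property is whether the activation is bounded on a sector as wide as the interior angle of the corner. If it is, two hidden layers give an error exponentially small in the range. If it is not, each layer improves the resolution by a factor of order exactly $n^\kappa$, so that a network of any width resolves the corner on the same scale as a polynomial of degree $n^L$.

Some limitations remain. The results concern approximation and do not address training or rounding errors. The constants have not been evaluated, so we do not claim that the lower bound accounts for the errors in published experiments. For the stresses only the lower bound has been proved, and the case $L=1$ is not settled for every polygon. It would also be interesting to test Mittag-Leffler activations numerically, since they remove the obstruction without building the singular exponents into the architecture.
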